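# Online Pairwise Learning with Differential Privacy: Near-Optimal Regret without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Huai et al. (2020) gave $(\epsilon,\delta)$-private online algorithms for smooth pairwise losses. On $n$ records in dimension $d$, their regret is $\tilde O(\sqrt{dn}/\epsilon)$ for strongly convex losses and $\tilde O(\sqrt d\,n^{3/4}/\epsilon)$ for convex losses. We remove smoothness and reduce the first bound to $\tilde O(\sqrt d/\epsilon)$. Our main result concerns convex Lipschitz functions of a linear score, as in AUC maximization and metric learning. For these losses and every compact convex constraint set $\mathcal C$, we obtain regret
$$\tilde O\big(\sqrt{n/\epsilon}+\mathrm{gw}(\mathcal C)/\epsilon\big)$$
with high probability, where $\mathrm{gw}$ is Gaussian width. The dimension no longer multiplies any power of $n$, which is new even for pointwise generalized linear losses, as far as we know. On the unit ball, the bound is optimal up to logarithms for all $n$ when $\epsilon$ is constant, and for all $\epsilon\le1$ when $n\le d^{7/6}/(\epsilon\ln d)$. We also prove matching bounds for metric learning when $\epsilon$ is constant or $n\le d^2/\epsilon$.

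## Introduction

In AUC maximization, ranking and metric learning, a model is scored on pairs of records. An online learner for such a task compares each new record with all earlier ones and then publishes a new model. When the records are personal, the entire sequence of models should be differentially private (DP). Huai et al. (2020) formulated this problem, and we know of no later improvement of their regret bounds.

A natural approach is to release running sums of gradients by tree aggregation. It meets two difficulties. The first is that a record enters every later loss, but this costs only a logarithm. The second is that the noise is reused over many rounds, so later gradients depend on it. The usual analysis therefore pays for the norm of the noise in every round, which multiplies $\sqrt n$ by a power of $d$.

We show that it suffices to pay for the Gaussian width of the set of gradients that one pair can produce. For a linear score this set lies in a segment, and the dimension factor disappears. Our contributions are as follows.

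- First, we analyze an algorithm called **OnPairTree**. On the whole class of Huai et al., and without smoothness, its regret is $\tilde O(\sqrt d/\epsilon)$ for strongly convex losses and $\tilde O(d^{1/4}\sqrt{n/\epsilon})$ for convex losses. For linear scores its regret is $\tilde O(\sqrt{n/\epsilon}+\mathrm{gw}(\mathcal C)/\epsilon)$. With a quadratic regularizer of strength $\alpha$, this becomes $\tilde O(1/(\alpha\epsilon)+\mathrm{gw}(\mathcal C)/\epsilon)$.
- Second, we prove lower bounds. The main one shows that AUC maximization can require regret $\Omega(\sqrt{n/\epsilon})$ for $n$ up to about $d^{7/6}/\epsilon$. Thus the stochastic rate $\sqrt n+\sqrt d/\epsilon$ is unattainable even for linear scores.
- Third, for learning a $d\times d$ metric, we obtain regret $\tilde O(d^{1/4}\sqrt{n/\epsilon})$ and offline excess risk $\tilde O(d^{1/4}/\sqrt{n\epsilon})$. These are nontrivial from about $\sqrt d/\epsilon$ records, whereas the general bounds for offline pairwise learning need about $d/\epsilon$.

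## Related Work

For offline pairwise learning, Xue et al. (2021) and Yang et al. (2021) obtained excess risk $\tilde O(1/\sqrt n+\sqrt d/(n\epsilon))$ with $d$ parameters. These results assume i.i.d. data and do not bound regret on arbitrary streams.

The closest online results are pointwise. Thakurta and Smith (2013) and Kairouz et al. (2021) combined follow-the-leader methods with tree aggregation (Dwork et al. 2010; Chan, Shi, and Song 2011). This gives regret $\tilde O(\sqrt d/\epsilon)$ for strongly convex losses and $\tilde O(d^{1/4}\sqrt{n/\epsilon})$ for convex losses. Our algorithm is a pairwise version of theirs, and the new part is its analysis. Agarwal and Singh (2017) obtained an additive privacy cost, governed by the width of the constraint set, for *linear* losses. There the gradients do not depend on the noise. For general convex losses, Asi et al. (2024) proved $\tilde O(\sqrt n+\sqrt d\,n^{1/3}/\epsilon^{2/3})$, and Asi et al. (2026) proved $\tilde O(d^2\sqrt n+d^5/\epsilon)$. Remark 2 compares these bounds with ours.

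In offline private learning, Gaussian width was used by Talwar, Thakurta, and Zhang (2014). Dimension-free rates are known for unconstrained generalized linear models (Jain and Thakurta 2014; Arora et al. 2022). Our lower bounds use fingerprinting (Bun, Ullman, and Vadhan 2014) in the score-attack form of Cai, Wang, and Zhang (2023).

## Preliminaries

Throughout, $n\ge4$, $0<\epsilon\le1$ and $0<\delta,\zeta<1$. A tilde hides factors polylogarithmic in $n,d,1/\delta,1/\zeta$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Definition 1** (Dwork et al. 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(Z)\in S]\le e^\epsilon\Pr[\mathcal A(Z')\in S]+\delta$ for every event $S$ and all inputs $Z,Z'$ differing in one record.

For inputs differing in $k$ records, this implies the same inequality with parameters $(k\epsilon,ke^{k\epsilon}\delta)$, a fact known as group privacy.

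**Lemma 1** (Bun and Steinke 2016). *The order-$a$ Rényi divergence between $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(\mu',\sigma^2I)$ is $a\|\mu-\mu'\|^2/(2\sigma^2)$. Uniform bounds on the conditional divergences of successive releases add. If the divergence between outputs on neighboring inputs is at most $a\rho$ for all $a>1$, then the algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

**Definition 2.** The Gaussian width of a bounded set $S\subset\mathbb R^d$ is $\mathrm{gw}(S)=\mathbb E\sup_{s\in S}\langle\eta,s\rangle$, where $\eta\sim\mathcal N(0,I)$.

Gaussian width is positively homogeneous and additive under Minkowski sums.

**Lemma 2** (see Vershynin 2018).

1. *If $F$ is $L$-Lipschitz and $\xi\sim\mathcal N(0,\sigma^2I)$, then $F(\xi)-\mathbb EF(\xi)$ has sub-Gaussian norm $O(\sigma L)$.*
2. *(Talagrand's comparison inequality.) Let $(X_s)_{s\in S}$ be a centered process with continuous paths. If every $X_s-X_{s'}$ has sub-Gaussian norm at most $\kappa\|s-s'\|$, then $\mathbb E\sup_sX_s=O(\kappa\,\mathrm{gw}(S))$.*
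3. *A $k\times p$ standard Gaussian matrix has expected norm at most $\sqrt k+\sqrt p$.*

### Private Pairwise Learning

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with $0\in\mathcal C$ and diameter at most $D$.

**Assumption 1.** The loss is $\ell(w;z,z')=f(w;z,z')+\frac\alpha2\|w\|^2$ with $0\le\alpha\le G/D$. The function $f$ is convex in $w$, with a fixed choice of subgradients $\nabla f$ of norm at most $G$. The number $\omega$ satisfies
$$\mathrm{gw}\big(\{\nabla f(w;z,z'):w\in\mathcal C\}\big)\le\omega G\qquad\text{for all }z,z'.$$

The last condition always holds with $\omega=\sqrt d$. An $\alpha$-strongly convex loss with gradients bounded by $G_0$ forces $\alpha\,\mathrm{diam}(\mathcal C)\le2G_0$, so it satisfies the assumption with $G=3G_0$. After a translation of $\mathcal C$, all losses of Huai et al. are therefore covered.

We say that $f$ has a **linear score** if $f(w;z,z')=\phi_{z,z'}(\langle w,\psi(z,z')\rangle)$, where $\phi_{z,z'}$ is convex and $\mathrm{Lip}(\phi_{z,z'})\|\psi(z,z')\|\le G$. The gradients of a pair then lie in a segment, and we may take $\omega=1$.

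Both examples of Huai et al. have linear scores. In each, $z=(x,y)$ with $x$ in the unit ball of $\mathbb R^d$ and $y=\pm1$. The link $\phi$ is convex and 1-Lipschitz, for instance the logistic link or the hinge $(1-s)_+$.

**Example 1: Metric Learning.** Here $\mathcal C=\{W\succeq0:\|W\|_F\le1\}\subset\mathbb R^{d\times d}$ and $\ell=\phi\big(yy'(1-(x-x')^\top W(x-x'))\big)$.

**Example 2: AUC Maximization.** Here $\mathcal C$ is the unit ball and $\ell=\phi\big((y-y')\langle w,x-x'\rangle\big)$.

### The Online Model

The stream $z_1,\dots,z_n$ is arbitrary but fixed in advance. The learner publishes $w_t\in\mathcal C$ before seeing $z_{t+1}$, and the sequence $(w_1,\dots,w_{n-1})$ must be $(\epsilon,\delta)$-DP. As in Kar et al. (2013) and Huai et al., the regret is
$$\mathcal R=\sum_{t=1}^{n-1}\hat L_{t+1}(w_t)-\min_{w\in\mathcal C}\sum_{t=1}^{n-1}\hat L_{t+1}(w),\qquad \hat L_{t+1}(w)=\frac1t\sum_{i=1}^t\ell(w;z_{t+1},z_i).$$
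The *minimax regret* is the smallest worst-case value of $\mathbb E\mathcal R$ over such learners.

## Online Private Pairwise Learning

### Upper Bounds

Let $H=\lceil\log_2n\rceil+1$. For $0\le k<H$, the *nodes of level $k$* are the nonempty intervals
$$I_{k,j}=\{(j-1)2^k+1,\dots,j2^k\}\cap\{1,\dots,n-1\}.$$
Nodes of different levels are regarded as distinct, and they form a tree under inclusion. We write $\Pi_{\mathcal C}$ for Euclidean projection. All proofs are in the supplementary material.

> **Algorithm 1: OnPairTree**
>
> **Input:** $\epsilon,\delta,n,G,\alpha,\mathcal C$ and a parameter $\lambda>0$.
>
> 1. Set $\rho=\epsilon^2/(16\ln(e/\delta))$, $\Delta=2G(1+\ln n)$ and $\sigma^2=H\Delta^2/(2\rho)$.
> 2. Draw independent $\xi_I\sim\mathcal N(0,\sigma^2I_d)$ for all nodes $I$. Set $\theta_1=0$ and $\lambda_t=\lambda+\alpha(t-1)$.
> 3. For $t=1,\dots,n-1$:
>    - Publish $w_t=\Pi_{\mathcal C}\big((\theta_t+\sum_{I\ni t}\xi_I)/\lambda_t\big)$.
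>    - Receive $z_{t+1}$ and compute $g_t=\frac1t\sum_{i\le t}\nabla f(w_t;z_{t+1},z_i)$.
>    - Set $\theta_{t+1}=\theta_t-g_t$.

Each round uses one gradient of the current loss and one projection. Privacy rests on the following sensitivity bound.

**Lemma 3.** *For each $i$ there are numbers $c_t\ge0$ with $\sum_tc_t\le\Delta$ such that, for every fixed value of $w_t$, replacing $z_i$ changes $g_t$ by at most $c_t$ in norm.*

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-DP.*

To state the regret bounds, put
$$\Lambda=\ln^2 n\,\sqrt{\ln(e/\delta)},\qquad\bar\omega=\big(\omega+\sqrt{\ln(n/\zeta)}\big)\sqrt{\ln n}.$$
For linear scores both quantities are polylogarithmic.

**Lemma 4.** *Under Assumption 1, with probability at least $1-\zeta$,*
$$\mathcal R\le\frac{\lambda D^2}2+O\Big(\frac{G\Lambda}\epsilon\,\mathrm{gw}(\mathcal C)+\frac{G^2\Lambda\bar\omega}\epsilon\sum_{t=1}^{n-1}\frac1{\lambda_t}\Big).$$

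We treat strongly convex losses first.

**Theorem 2.** *Under Assumption 1 with $\alpha>0$, take $\lambda=\alpha$. With probability at least $1-\zeta$,*
$$\mathcal R\le O\Big(\frac{G^2\Lambda\bar\omega\ln n}{\alpha\epsilon}+\frac{G\Lambda\,\mathrm{gw}(\mathcal C)}\epsilon\Big).$$

**Remark 1.** Since $\mathrm{gw}(\mathcal C)\le D\sqrt d\le G\sqrt d/\alpha$, this is always $\tilde O(G^2\sqrt d/(\alpha\epsilon))$. Up to logarithms, it saves a factor $\sqrt n$ over Theorem 2 of Huai et al. For linear scores it also improves the pointwise bound of Thakurta and Smith, because $1/\alpha$ is no longer multiplied by $\sqrt d$.

Our main upper bound is for general convex losses.

**Theorem 3.** *Under Assumption 1, take $\lambda=(G/D)\sqrt{\Lambda\bar\omega n/\epsilon}$. With probability at least $1-\zeta$,*
$$\mathcal R\le O\Big(GD\sqrt{\frac{\Lambda\bar\omega n}\epsilon}+\frac{G\Lambda\,\mathrm{gw}(\mathcal C)}\epsilon\Big).$$

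Taking $\omega=\sqrt d$ and using the trivial bound $\mathcal R\le2GDn$ gives $\tilde O(GDd^{1/4}\sqrt{n/\epsilon})$ for every convex Lipschitz pairwise loss. For the two examples we get more.

**Corollary 1.** *For every convex 1-Lipschitz link, the following regret is attainable under $(\epsilon,\delta)$-DP, both with high probability and in expectation:*

- *AUC maximization: $\tilde O(\min\{n,\ \sqrt{n/\epsilon}+\sqrt d/\epsilon\})$.*
- *Metric learning: $\tilde O(\min\{n,\ d^{1/4}\sqrt{n/\epsilon},\ \sqrt{n/\epsilon}+d/\epsilon\})$.*

**Remark 2.** A loss may ignore $z'$, so Theorem 3 applies to pointwise generalized linear losses. Take the unit ball, constant $\epsilon$ and $d=n$. Our regret is then $\tilde O(n^{1/2})$, against $\tilde O(n^{3/4})$ for Kairouz et al. and $\tilde O(n^{5/6})$ for Asi et al. (2024). The bounds of Huai et al. and Asi et al. (2026) exceed $n$ there. More generally, up to logarithms, our bound is never worse than that of Kairouz et al., and it is no worse than that of Asi et al. (2024) for $1\le n\epsilon\le d^3$. For small $\epsilon$ and longer streams, the pointwise bounds of Asi et al. can be better.

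### Lower Bounds

In this subsection $d$ exceeds an absolute constant and $\delta\le\epsilon/d^3$.

**Theorem 4.** *The minimax regret is*

- *(a) $\Omega(\sqrt n+\min\{n,\sqrt d/\epsilon\})$ for AUC maximization with the hinge link;*
- *(b) $\Omega(\sqrt n+\min\{n,\ d^{1/4}\sqrt{n/\epsilon},\ d/\epsilon\})$ for metric learning with the hinge link;*
- *(c) $\Omega(\min\{n,\sqrt d/\epsilon\})$ for $\ell(w;z,z')=\frac12\|w-z\|^2$, with $w,z$ in the unit ball.*

Parts (a) and (c) adapt the familiar pointwise lower bounds (Bassily, Smith, and Thakurta 2014). Part (b) combines many copies of one problem, in the spirit of Bun, Ullman, and Vadhan. The next theorem uses the online nature of the problem.

**Theorem 5.** *Let $\epsilon\le1/(20\ln d)$ and $1/\epsilon\le n\le d^{7/6}/(\epsilon\ln d)$. There is a convex, nonincreasing, 1-Lipschitz link for which the minimax regret of AUC maximization is $\Omega(\sqrt{n/\epsilon})$.*

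For example, take $\epsilon=1/d$ and the largest permitted $n$. The regret must then be $\tilde\Omega(d^{7/12}/\epsilon)$, although $\sqrt n+\sqrt d/\epsilon=O(d^{1/2}/\epsilon)$.

**Corollary 2.** *For the worst-case convex 1-Lipschitz link, the bounds of Corollary 1 equal the minimax regret up to logarithmic factors in each of these cases:*

- *both problems and all $n$, when $\epsilon\ge1/(20\ln d)$;*
- *AUC maximization, when $n\le d^{7/6}/(\epsilon\ln d)$;*
- *metric learning, when $n\le d^2/\epsilon$.*

## Offline Private Pairwise Learning

Now let the records be i.i.d. from $\mathcal P$, with integrable loss. Define $L_{\mathcal P}(w)=\mathbb E\ell(w;z,z')$ and $\mathrm{Err}_{\mathcal P}(w)=L_{\mathcal P}(w)-\min_{\mathcal C}L_{\mathcal P}$. The average $\bar w$ of the published models is private by post-processing.

**Theorem 6.** *For linear scores with $\alpha=0$, the algorithm of Theorem 3 satisfies*
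$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\bar w)=\tilde O\Big(\frac{GD}{\sqrt{n\epsilon}}+\frac{G\,\mathrm{gw}(\mathcal C)}{n\epsilon}\Big).$$
*For metric learning, the algorithm of Corollary 1 achieves $\mathbb E\,\mathrm{Err}_{\mathcal P}(\bar w)=\tilde O(d^{1/4}/\sqrt{n\epsilon})$.*

**Remark 3.** A metric has order $d^2$ parameters, so the general offline rate for Example 1 is $\tilde O(1/\sqrt n+d/(n\epsilon))$. Theorem 6 is better when $n\epsilon\ll d^{3/2}$. A similar $d^{1/4}$ dependence is known in private covariance estimation (Dong, Liang, and Yi 2022). We claim no offline improvement for Example 2.

## Conclusion

The regret of tree aggregation is controlled by two Gaussian widths: that of the constraint set and that of the gradients of a single pair. For constant $\epsilon$, this determines the minimax regret of private online AUC maximization and metric learning up to logarithms. For small $\epsilon$, our bounds match only in the ranges of Corollary 2, and we do not determine the regret on longer streams. Theorem 5 uses a nonsmooth link, so it does not rule out better rates for smooth links when $\epsilon$ is small.

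## Supplementary Material

### Proofs of Lemma 3 and Theorem 1

Take $c_t=0$ for $t<i-1$, $c_{i-1}=2G$ if $i\ge2$, and $c_t=2G/t$ for $t\ge i$. These numbers bound the changes in $g_t$ and sum to at most $2G(1+\ln n)$. This proves Lemma 3.

For $I=I_{k,j}$, put $m_I=-\sum_{s\in I_{k,j-1}}g_s$ if $j$ is even and $m_I=0$ otherwise. The binary expansion of $t-1$ gives $\theta_t=\sum_{I\ni t}m_I$. Hence $w_t$ is a function of the values $m_I+\xi_I$ with $I\ni t$.

Release these values in increasing order of $\min I$. The values released before $I$ determine every $w_s$ with $s<\min I$. Fix two neighboring streams. Given the earlier releases, their values of $m_I$ differ by at most $\sum_{s\in I_{k,j-1}}c_s$ for even $j$, and they agree for odd $j$.

On each level, the squares of these bounds sum to at most $\Delta^2$. By Lemma 1, the total order-$a$ divergence is at most $aH\Delta^2/(2\sigma^2)=a\rho$. Finally, $\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon$. ∎

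### Proof of Lemma 4

We use Gaussian-smoothed potentials, as in Abernethy et al. (2014), and average out the noise one level of the tree at a time. Define
$$\Phi_t(v)=\max_{w\in\mathcal C}\Big\{\langle v,w\rangle-\frac{\lambda_t}2\|w\|^2\Big\},\qquad\Phi_t^k(v)=\mathbb E_{\eta\sim\mathcal N(0,I)}\Phi_t(v+\sigma\sqrt k\,\eta).$$
We have $\nabla\Phi_t(v)=\Pi_{\mathcal C}(v/\lambda_t)$, so every $\nabla\Phi_t^k$ is $1/\lambda_t$-Lipschitz.

**Step 1: one round.** Put $q_t(w)=\langle g_t,w\rangle+\frac\alpha2\|w\|^2$, and let $w^*$ attain the minimum in the regret. By convexity, $\mathcal R\le\sum_t(q_t(w_t)-q_t(w^*))$.

Let $v_t=\theta_t+\sum_{I\ni t}\xi_I$. Since $w_t$ attains $\Phi_t(v_t)$ and $\|g_t+\alpha w_t\|\le2G$, every $w\in\mathcal C$ satisfies
$$\langle v_t,w\rangle-\frac{\lambda_t}2\|w\|^2-q_t(w)\le\Phi_t(v_t)-\frac{\lambda_t}2\|w-w_t\|^2-q_t(w_t)+2G\|w-w_t\|.$$
The maximum of the left side is $\Phi_{t+1}(v_t-g_t)$. Therefore
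$$q_t(w_t)\le\Phi_t(v_t)-\Phi_{t+1}(v_t-g_t)+2G^2/\lambda_t.\tag{1}$$

**Step 2: telescoping over the tree.** Consider a node $I=\{a,\dots,b-1\}$ of level $k$. Let $\Xi_I$ be the sum of the noise vectors of its strict ancestors, and let $g_I=\sum_{t\in I}g_t$. Define
$$F_I(\xi,g)=\Phi_a^k(\theta_a+\Xi_I+\xi)-\Phi_b^k(\theta_a+\Xi_I+\xi-g),$$
$$X_I(g)=F_I(\xi_I,g)-\mathbb E_\xi F_I(\xi,g).$$
The last expectation is only over a fresh $\xi\sim\mathcal N(0,\sigma^2I)$. Since $\theta_b=\theta_a-g_I$,
$$F_I(\xi_I,g_I)=X_I(g_I)+\big[\Phi_a^{k+1}(\theta_a+\Xi_I)-\Phi_b^{k+1}(\theta_b+\Xi_I)\big].$$
Each child $I$ of a node $J$ has $\Xi_I=\Xi_J+\xi_J$. So the brackets of the children of $J$ sum to $F_J(\xi_J,g_J)$. At a leaf, $F_I(\xi_I,g_I)$ is the potential difference in (1). Induction over the levels gives the pathwise identity
$$\sum_{t=1}^{n-1}\big[\Phi_t(v_t)-\Phi_{t+1}(v_t-g_t)\big]=\Phi_1^H(0)-\Phi_n^H(\theta_n)+\sum_IX_I(g_I).$$
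By definition, $\Phi_1^H(0)\le\sigma\sqrt H\,\mathrm{gw}(\mathcal C)$. Substituting $w^*$ in the maximum gives $\Phi_n^H(\theta_n)\ge-\sum_tq_t(w^*)-\lambda D^2/2$. Hence
$$\mathcal R\le\frac{\lambda D^2}2+\sigma\sqrt H\,\mathrm{gw}(\mathcal C)+\sum_t\frac{2G^2}{\lambda_t}+\sum_IX_I(g_I).\tag{2}$$

**Step 3: one node.** The vector $g_I$ depends on $\xi_I$, but it always lies in the deterministic set
$$S_I=\sum_{t\in I}\frac1t\sum_{i\le t}\{\nabla f(w;z_{t+1},z_i):w\in\mathcal C\}.$$
This set has width at most $\omega G|I|$, and its elements have norm at most $G|I|$. Condition on $(\theta_a,\Xi_I)$, which is independent of $\xi_I$. Then $(X_I(g))_{g\in S_I}$ is a centered process.

Because $\nabla\Phi_b^k$ is $1/\lambda_b$-Lipschitz, the map $\xi\mapsto F_I(\xi,g)-F_I(\xi,g')$ is $\|g-g'\|/\lambda_b$-Lipschitz. Parts 1 and 2 of Lemma 2 give
$$\mathbb E\sup_{g\in S_I}X_I(g)=O(\sigma\omega G|I|/\lambda_b).$$

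For concentration, fix $v$ and put $w=\nabla\Phi_a(v)$. The vector $v-\lambda_aw$ lies in the normal cone of $\mathcal C$ at $w$, so also $w=\nabla\Phi_b(v+\alpha|I|w)$. Thus, for $g\in S_I$,
$$\|\nabla\Phi_a(v)-\nabla\Phi_b(v-g)\|\le\frac{\|g+\alpha|I|w\|}{\lambda_b}\le\frac{2G|I|}{\lambda_b}.$$
Gaussian smoothing preserves this bound. So $\sup_{g\in S_I}X_I(g)$ is a $2G|I|/\lambda_b$-Lipschitz function of $\xi_I$.

There are at most $4n$ nodes, and $|I|/\lambda_b\le\sum_{t\in I}1/\lambda_t$. By part 1 of Lemma 2 and a union bound, with probability at least $1-\zeta$ every node satisfies
$$X_I(g_I)\le O\Big(\sigma G\big(\omega+\sqrt{\ln(n/\zeta)}\big)\Big)\sum_{t\in I}\frac1{\lambda_t}.$$
Each $t$ lies in $H$ nodes, and $\sigma\sqrt H=O(G\Lambda/\epsilon)$. Substituting in (2) proves the lemma. ∎

### Proofs of Theorems 2 and 3 and Corollary 1

For Theorem 2, use $\lambda_t=\alpha t$ and $\alpha D^2\le G^2/\alpha$ in Lemma 4. For Theorem 3, use $\lambda_t\ge\lambda$. Taking $\zeta=1/n$ gives bounds in expectation, because $\mathcal R\le2GDn$ always.

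In both examples $G,D=O(1)$ and $\omega=1$. The width of $\mathcal C$ is at most $\sqrt d$ in Example 2 and at most $d$ in Example 1. It remains to prove the bound $d^{1/4}\sqrt{n/\epsilon}$ for Example 1.

Run the algorithm on $\mathcal C_R=\{W\in\mathcal C:\operatorname{tr}W\le R\}$. By part 3 of Lemma 2, $\mathrm{gw}(\mathcal C_R)\le2R\sqrt d$. Given $W\in\mathcal C$, set its eigenvalues below $1/R$ to zero. The result has trace at most $R\|W\|_F^2\le R$, and each loss changes by at most $4/R$. The regret against $\mathcal C$ is therefore $\tilde O(\sqrt{n/\epsilon}+R\sqrt d/\epsilon+n/R)$. Take $R=\sqrt{n\epsilon}/d^{1/4}$. ∎

### Tools for the Lower Bounds

**Lemma 5.** *Let $\Theta$ be a $k\times p$ standard Gaussian matrix, and let $U$ be a fixed $N\times k$ matrix with rows $u_l^\top$. Let $X_l=\Theta^\top u_l+\gamma\eta_l$, where $\gamma>0$ and the $\eta_l\sim\mathcal N(0,I_p)$ are independent. Let $O$ be an $(\epsilon,\delta)$-DP output computed from $X_1,\dots,X_N$. Suppose $\Psi(\Theta,o)\in\mathbb R^{k\times p}$ is polynomial in $\Theta$, with degree and coefficients bounded uniformly in $o$. Then, writing $\Psi=\Psi(\Theta,O)$,*
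$$\mathbb E\big[\langle\Theta,\Psi\rangle-\operatorname{div}_\Theta\Psi\big]\le\frac{2\sqrt N\|U\|}\gamma\Big(\epsilon\,\mathbb E\|\Psi\|_F+\delta\sqrt{kp}\;\mathbb E\sup_o\|\Psi(\Theta,o)\|_F\Big).$$

*Proof.* The $\Theta$-gradient of the joint log-density of $(\Theta,X)$ is $-\Theta+\gamma^{-1}\sum_lu_l\eta_l^\top$. Integrating by parts with $X$ and $O$ fixed shows that the left side equals $\gamma^{-1}\sum_l\mathbb E\,u_l^\top\Psi\eta_l$.

If $O,O'$ are outputs on neighboring inputs and $|h|\le B$, then
$$\mathbb Eh(O)\le\mathbb Eh(O')+2\epsilon\,\mathbb E|h(O')|+2\delta B.$$
This follows by applying privacy to the positive and negative parts of $h$. Let $O'$ be the output after resampling $\eta_l$. Apply the inequality to $h(o)=u_l^\top\Psi(\Theta,o)\eta_l$, conditionally on $\Theta$ and both inputs. The pair $(\Theta,O')$ has the law of $(\Theta,O)$ and is independent of $\eta_l$. Hence
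$$\mathbb E\,u_l^\top\Psi\eta_l\le2\epsilon\,\mathbb E\|\Psi^\top u_l\|+2\delta\sqrt p\,\|u_l\|\,\mathbb E\sup_o\|\Psi(\Theta,o)\|_F.$$
Sum over $l$, using $\sum_l\|\Psi^\top u_l\|\le\sqrt N\|U\|\|\Psi\|_F$ and $\sum_l\|u_l\|\le\sqrt{Nk}\|U\|$. ∎

In particular, take $k=1$ and $X_l=\Theta+\eta_l$. Every private output $V$ with $\|V\|\le1$ satisfies
$$\mathbb E\langle\Theta,V\rangle\le2N\big(\epsilon\,\mathbb E\|V\|+\delta\sqrt p\big).\tag{3}$$

We use three conventions below.

*Random streams.* The streams are drawn independently of the learner. A lower bound on expected regret therefore holds for some fixed stream.

*Anchors.* An anchor is the record $(0,-1)$ for AUC maximization and $(0,+1)$ for metric learning. Streams for these problems begin with at least $n/2$ anchors, whose rounds contribute no regret. In a later round $t$, we write $\pi_t\in[1/2,1]$ for the deterministic fraction of earlier records that are anchors.

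*Truncation.* Each Gaussian feature or comparator below violates its stated norm bound with probability $e^{-\Omega(d)}$, and is then replaced by zero. For features this is a record-wise map, so it preserves privacy. We calculate losses with the untruncated vectors. By Cauchy–Schwarz, this causes an error of $e^{-\Omega(d)}$ in expectation per round. The error is negligible, because the regret we prove averages $\Omega(1/d)$ over the rounds concerned.

### Proof of Theorem 4

**The $\sqrt n$ terms.** End the stream with $\lfloor n/4\rfloor$ records carrying independent uniform signs $s_t$. Use $(s_te_1/2,+1)$ in (a) and $(e_1,s_t)$ in (b). Up to terms independent of the model, the round losses are $-\pi_ts_t\langle w,e_1\rangle$ and $\pi_ts_tW_{11}$, respectively. The learner's expected total is zero. By Khintchine's inequality, the best fixed model has expected total $-\Omega(\sqrt n)$.

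**(a)** Let $N=\lfloor\min\{n/4,\sqrt d/(100\epsilon)\}\rfloor$. Take $X_l=\Theta+\eta_l\in\mathbb R^d$ and the comparator $w^*=\Theta/(2\sqrt d)$, with norm bound 1. By (3), every model $w$ computed privately from the $X_l$ satisfies $\mathbb E\langle\Theta,w\rangle\le\sqrt d/25$. In contrast, $\mathbb E\langle\Theta,w^*\rangle=\sqrt d/2$.

End the stream with the $N$ records $(X_l/(4\sqrt d),+1)$, with feature norm bound $1/2$. The hinge is affine on this range. After averaging over the fresh $\eta_l$, the round loss is a constant minus $\pi_t\langle\Theta,w\rangle/(2\sqrt d)$. Each of these rounds has expected regret $\Omega(1)$ against $w^*$.

**(b)** Let
$$p=\lfloor d/2\rfloor,\quad s=\lfloor\min\{n/4,\sqrt p/(100\epsilon)\}\rfloor,\quad k=\min\{p,\lfloor n/(4s)\rfloor\},\quad N=ks.$$
Let $\Theta$ be $k\times p$ standard Gaussian, and begin with $n-N\ge3n/4$ anchors. For each remaining record, draw a uniform index $i\le k$, uniform signs $y,\varsigma$, and $X=\Theta^\top e_i+\eta$ with norm bound $2\sqrt p$. The record is $(x,y)$, where
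$$x=\frac\varsigma4\big(e_i,\,-yX/\sqrt p\big)\in\mathbb R^k\times\mathbb R^p\subseteq\mathbb R^d.$$
All squared distances are at most $5/4$, so the loss equals $1-yy'+yy'(x-x')^\top W(x-x')$.

Given $\Theta$, a fresh record has $\mathbb Ey=0$ and $\mathbb E[yx]=0$. The conditional expected round loss is therefore
$$1-\frac{\bar y}{8k\sqrt p}\langle\Theta,W_{12}\rangle.$$
Here $W_{12}$ is the $k\times p$ off-diagonal block of $W$, and $\bar y\in[1/2,1]$ is the average of the earlier labels.

Apply Lemma 5 conditionally on all indices and signs. The quantity $\|U\|^2$ is the largest multiplicity of an index, so the exponential moment bound gives $\mathbb E\|U\|^2\le\ln k+(e-1)s$. This is at most $3s$, since $k>1$ implies $s=\lfloor\sqrt p/(100\epsilon)\rfloor\ge\ln p$. Thus each published $W$ satisfies
$$\mathbb E\,\bar y\langle\Theta,W_{12}\rangle\le4\epsilon\sqrt{3sN}\le0.07\sqrt{kp}.$$

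As comparator, with Frobenius norm bound 1, take
$$W^*=\frac1{3\sqrt{kp}}\begin{pmatrix}(\Theta\Theta^\top)^{1/2}&\Theta\\\Theta^\top&(\Theta^\top\Theta)^{1/2}\end{pmatrix}.$$
It is positive semidefinite with norm $2\|\Theta\|_F/(3\sqrt{kp})$, and $\mathbb E\,\bar y\langle\Theta,W^*_{12}\rangle\ge\sqrt{kp}/6$. The expected regret is therefore
$$\Omega(N/\sqrt k)=\Omega(\min\{\sqrt{ns},s\sqrt p\})=\Omega(\min\{n,\ d^{1/4}\sqrt{n/\epsilon},\ d/\epsilon\}).$$

**(c)** Use $N,X_l,w^*$ from (a). The stream consists of $0$, then the $N$ records $X_l/(2\sqrt d)$ with norm bound 1, and then copies of the truncated $w^*$. Each of the $N$ middle rounds has expected regret $\frac12\mathbb E\|w-w^*\|^2\ge\frac18-\frac1{50}$. Every later round has nonnegative regret against $w^*$. ∎

### Proof of Theorem 5

The stream rewards a new direction in each of $K$ blocks and penalizes distance from a hidden subspace. A fixed comparator near that subspace profits from every block. To profit from the current block, the learner needs a new direction near the subspace, and we show that privacy permits only $o(K)$ such directions in expectation.

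If $n\epsilon\le C_0d$ for an absolute constant $C_0$, the claim follows from Theorem 4(a). So assume $n\epsilon>C_0d$, with $C_0$ large. Set
$$p=\lfloor d/2\rfloor,\quad K=\lfloor\sqrt p/40\rfloor,\quad\tau=\lfloor1/(2\epsilon)\rfloor,\quad m=\Big\lfloor\sqrt{\tfrac n{122K\tau}}\Big\rfloor,$$
$$N=60Km^2,\qquad\nu=\frac1{2\sqrt K},\qquad\gamma=\frac{\nu\sqrt p}{150m}.$$
Then $N=\Theta(n\epsilon)$, $N\ge p$ and $\gamma^2=p/(1500N)$. Use the link
$$\phi(s)=\max\{-s,\,-s/2,\,-\nu/2\}.$$
Its even part $\bar\phi(s)=(\phi(s)+\phi(-s))/2$ satisfies $|s|/4\le\bar\phi(s)\le|s|/2$.

**Step 1: the stream.** Write $w=(a,b)\in\mathbb R^p\times\mathbb R^p$, ignoring a possible spare coordinate. Draw independent standard Gaussians $A\in\mathbb R^{p\times p}$ and $\mu_1,\dots,\mu_K\in\mathbb R^p$. Block $j$ has a list of *items*, each with norm bound 2:

- $m$ signal items $\psi=(X/\sqrt p,\,0)$, where $X=\mu_j+\eta$;
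- $60m^2$ penalty items $\psi=(-X/\sqrt p,\,u)$, where $u\sim\mathcal N(0,I/p)$ and $X=A^\top u+\gamma\eta$.

All vectors $u$ and $\eta\sim\mathcal N(0,I_p)$ are drawn independently. For fixed $A$ and $w$, a fresh penalty item has
$$\langle\psi,w\rangle\sim\mathcal N(0,|w|_A^2/p),\qquad|w|_A^2:=\|b-Aa/\sqrt p\|^2+\gamma^2\|a\|^2.\tag{4}$$

Block $j$ lasts $\tau(m+60m^2)$ rounds, and each round picks an independent uniform item from its list. A signal item produces the record $(\psi/2,+1)$. A penalty item produces $(\pm\psi/2,+1)$ with a fresh uniform sign. The $K$ blocks contain at most $n/2$ records in total, and anchors fill the stream before them.

Define
$$F_j(w)=\sum_{\text{signal }\psi}\phi(\langle\psi,w\rangle)+\sum_{\text{penalty }\psi}\bar\phi(\langle\psi,w\rangle),$$
where the sums run over the list of block $j$. Given the items and the past, the expected loss in a round of this block is $\pi_tF_j(w_t)/(m+60m^2)$.

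Let $\bar\pi_j$ be the average of $\pi_t$ over the block, and let $\bar w_j=(a_j,b_j)$ be the $\pi_t$-weighted average of the models played in it. By convexity, every comparator $w^*$ determined by $A,\mu_1,\dots,\mu_K$ satisfies
$$\mathbb E\mathcal R\ge\tau\sum_j\bar\pi_j\,\mathbb E\big[F_j(\bar w_j)-F_j(w^*)\big].\tag{5}$$

A given item is picked more than $2\tau\le1/\epsilon$ times with probability at most $e^{-\tau/3}\le d^{-3}$. By group privacy, $(\bar w_1,\dots,\bar w_K)$ is $(1,\delta')$-DP with respect to the items, where $\delta'=4d^{-3}$.

**Step 2: the learner finds few directions.** Apply Gram–Schmidt to $a_1,\dots,a_K$, using a fixed rule to add a direction whenever $a_j$ lies in the current span. This gives $Q=(q_1,\dots,q_K)$ with orthonormal columns. The vector $q_j$ depends only on $a_1,\dots,a_j$, and $a_j\in\mathrm{span}(q_1,\dots,q_j)$. Put $\beta_j=\langle a_j,q_j\rangle$.

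Choose $P\in\mathbb R^{(p-K)\times p}$, as a function of the output, with orthonormal rows orthogonal to all $b_j$. Define
$$Y=PAQ,\qquad M=Y^\top Y-(p-K)I,\qquad\Psi=P^\top YMQ^\top.$$
For fixed $P,Q$, we have $\langle A,\Psi\rangle=\operatorname{tr}(Y^\top YM)$ and
$$\operatorname{div}_A\Psi=\operatorname{div}_Y(YM)=(p-K)\operatorname{tr}M+(K+1)\|Y\|_F^2.$$
Consequently
$$\langle A,\Psi\rangle-\operatorname{div}_A\Psi=\|M\|_F^2-(K+1)\|Y\|_F^2.$$
We also have
$$\|Y\|_F^2\le K\|A\|^2,\qquad\|\Psi\|_F\le\|A\|\|M\|_F\le\sqrt K\|A\|(\|A\|^2+p).$$

Apply Lemma 5, with parameters $(1,\delta')$ and $\Theta=A$, to the $N$ penalty items. Do so conditionally on the signal items and on the matrix $U$ whose rows are the vectors $u$. This matrix is independent of $A$. By Lemma 2, $\mathbb E\|U\|^2=O(N/p)$ and $\mathbb E\|A\|^i=O(p^{i/2})$ for $i\le3$. Writing $x^2=\mathbb E\|M\|_F^2$ and using Cauchy–Schwarz, we obtain
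$$x^2\le O(K^2p)+O(N/\gamma)\,\big(x+\delta'p^{9/4}\big).$$
Since $K^2\le p\le N/\gamma$ and $\delta'p^{9/4}\le1$, it follows that $x=O(N/\gamma)$.

Let $r$ be the number of eigenvalues of $Y^\top Y$ below $p/2$. Each contributes at least $p^2/16$ to $\|M\|_F^2$. Hence
$$\mathbb Er=O\Big(\frac{N^2}{\gamma^2p^2}\Big)=O\big((N/p)^3\big)=O\big(\sqrt d/\ln^3d\big).$$

Let $\Gamma$ be the projector onto the corresponding eigenvectors, and put $S=\frac12(I-\Gamma)+\gamma^2\Gamma$. Then $S\preceq Y^\top Y/p+\gamma^2I$. Write $S=R^\top R$ with $R$ upper triangular. Call block $j$ *good* if $R_{jj}^2\ge1/4$, and let $\chi_j$ be the indicator of this event.

We have $2R_{jj}^2\le2S_{jj}\le1$ and $\prod_j2R_{jj}^2=\det(2S)=(2\gamma^2)^r$. So at most $r\log_2(1/(2\gamma^2))$ blocks are not good. For large $d$, this gives
$$\sum_j\mathbb E(1-\chi_j)=O(\sqrt d/\ln^2d)\le K/8.\tag{6}$$

Finally, write $a_j=Qc$, so that $c_j=\beta_j$ and $c_i=0$ for $i>j$. Since $Pb_j=0$,
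$$|\bar w_j|_A^2\ge\frac{\|Yc\|^2}p+\gamma^2\|c\|^2\ge\|Rc\|^2\ge R_{jj}^2\beta_j^2\ge\frac{\chi_j\beta_j^2}4.\tag{7}$$

**Step 3: the learner's loss.** Put $h_j=\mathbb E[\chi_j|\beta_j|]$. Fix a penalty item $\psi$ of block $j$, and let $\bar w_j'$ be the output after resampling this item given $A$. Privacy and $\mathbb E\|\psi\|\le2$ give
$$\mathbb E|\langle\psi,\bar w_j'\rangle|\le e\,\mathbb E|\langle\psi,\bar w_j\rangle|+2\delta'.$$
Given $A$, the vector $\bar w_j'$ is independent of $\psi$ and has the law of $\bar w_j$. By (4) and (7), the left side is at least $\sqrt{2/(\pi p)}\,h_j/2$. Hence $\mathbb E\bar\phi(\langle\psi,\bar w_j\rangle)\ge h_j/(30\sqrt p)-\delta'/2$. The penalty items of block $j$ thus contribute at least
$$\frac{2m^2h_j}{\sqrt p}-30m^2\delta'\tag{8}$$
to $\mathbb EF_j(\bar w_j)$.

Let $\Sigma_j$ be the sum of the $m$ signal vectors $X$ of block $j$. Since $\phi(s)\ge-\frac12(\chi_js+(1-\chi_j)\nu)$, the signal items contribute at least
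$$-\frac{m\nu}2\mathbb E(1-\chi_j)-\frac1{2\sqrt p}\Big(\mathbb E\|Q_{<j}^\top\Sigma_j\|+\mathbb E\langle\Sigma_j,V\rangle\Big),$$
where $Q_{<j}=(q_1,\dots,q_{j-1})$ and $V=\chi_j\beta_jq_j$.

Because the learner is online, $Q_{<j}$ is independent of $\Sigma_j\sim\mathcal N(0,(m^2+m)I)$. So $\mathbb E\|Q_{<j}^\top\Sigma_j\|\le2m\sqrt K$.

Now condition on $A$ and on all items except the signal items of block $j$. Then $V$ is a $(1,\delta')$-DP function of those signal items. The posterior mean of $\mu_j$ given them is $\Sigma_j/(m+1)$, so (3) gives
$$\mathbb E\langle\Sigma_j,V\rangle=(m+1)\,\mathbb E\langle\mu_j,V\rangle\le4m^2(h_j+\delta'\sqrt p).$$
When we add (8), the terms in $h_j$ cancel, leaving
$$\mathbb EF_j(\bar w_j)\ge-\frac{m\nu}2\mathbb E(1-\chi_j)-m\sqrt{K/p}-32m^2\delta'.\tag{9}$$

**Step 4: the comparator.** Take $a^*=\sum_j\mu_j/(2\sqrt{Kp})$ and $w^*=(a^*,Aa^*/\sqrt p)$, with norm bound 1. Its squared norm concentrates at $1/2$.

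On a signal item, its score has mean $\nu$ and variance at most $1/p$. The expected loss is therefore at most $-\nu/2+p^{-1/2}$. On a penalty item, $|w^*|_A=\gamma\|a^*\|$, so by (4) the expected loss is at most $\gamma/(4\sqrt p)$. By the choice of $\gamma$,
$$\mathbb EF_j(w^*)\le-\frac{m\nu}2+\frac m{\sqrt p}+\frac{m\nu}{10}.\tag{10}$$

For large $d$, each of $\sqrt{K/p}$, $p^{-1/2}$ and $32m\delta'$ is at most $\nu/20$. Subtracting (10) from (9) gives
$$\mathbb E\big[F_j(\bar w_j)-F_j(w^*)\big]\ge m\nu\Big(\frac14-\frac12\mathbb E(1-\chi_j)\Big).$$
Combining this with (5), (6) and $\bar\pi_j\in[1/2,1]$ yields
$$\mathbb E\mathcal R\ge\tau m\nu\Big(\frac K8-\frac K{16}\Big)=\frac{\tau m\sqrt K}{32}=\Omega(\tau\sqrt N)=\Omega\big(\sqrt{n/\epsilon}\big).\qquad∎$$

### Proof of Corollary 2

If $\epsilon\ge1/(20\ln d)$, then $\sqrt{n/\epsilon}=\tilde O(\sqrt n)$, and Theorem 4 suffices for both problems. For AUC maximization with smaller $\epsilon$, use Theorem 4(a) when $n<1/\epsilon$, and combine it with Theorem 5 otherwise. For metric learning, $n\le d^2/\epsilon$ implies $\sqrt{n/\epsilon}\le d/\epsilon$, so Theorem 4(b) suffices. ∎

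### Proof of Theorem 6

We follow the online-to-batch argument of Kar et al. (2013). The record $z_{t+1}$ is independent of $(w_t,z_1,\dots,z_t)$. Hence
$$\mathbb E\big[L_{\mathcal P}(w_t)-\hat L_{t+1}(w_t)\big]\le\mathbb E_z\,\mathbb E\sup_{w\in\mathcal C}\Big[\mathbb E_{z'}\ell(w;z,z')-\frac1t\sum_{i\le t}\ell(w;z,z_i)\Big]\le\frac{2GD}{\sqrt t}.$$
The last step is symmetrization followed by Rademacher contraction, for fixed $z$. For every fixed $w$ we have $\mathbb E\hat L_{t+1}(w)=L_{\mathcal P}(w)$. Summing over $t$ and using convexity gives
$$(n-1)\,\mathbb E\,\mathrm{Err}_{\mathcal P}(\bar w)\le\mathbb E\mathcal R+4GD\sqrt n.$$
Theorem 3 and Corollary 1 now give the two claims. ∎
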